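# Exact Model-Based Interpretations of Group-Average, Complete-Link and Other Agglomerative Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two results relating linkage-based clustering to maximum likelihood. First, each of the standard agglomerative algorithms is exactly a greedy maximum-likelihood method for a normalized density on the data. This includes group-average with ordinary, non-squared distances, which solves a problem left open by Kamvar, Klein and Manning (2002). It also replaces their bounds for complete-link and squared group-average by equivalences. Second, we determine when the points of a cluster can be taken to be independent. Among all linkages that lie between the least and the greatest distance of the clusters' convex hulls, complete-link is, up to null sets, the only one that arises from a location mixture.

## 1. Introduction

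An agglomerative algorithm builds a hierarchy by repeatedly joining two clusters. A model-based algorithm chooses the pair by likelihood, so its assumptions about the data are explicit. The classical algorithms choose it by a distance between clusters, and it is natural to ask whether some likelihood makes the same choices.

For Ward's method, spherical gaussians are well known to do so. Kamvar, Klein and Manning (2002) showed that branching random walks do so for single-link. For complete-link, and for group-average with squared distances, they showed only that the algorithm optimizes a bound on a likelihood. They posed the existence of a model for non-squared group-average as an open problem.

Other work approaches the question from several sides. Telgarsky and Dasgupta (2012) extend the interpretation of Ward's method to exponential families, which have their own merge costs. Degens (1983) and Castro et al. (2004) relate linkage methods to likelihoods for a matrix of independently perturbed proximities, but do not model the points. Closest to our construction, Roch (2022) observes that group-average and other linkages greedily minimize the sum of the merge heights of a tree. That objective is a function of a tree, whereas a classification likelihood is a function of a partition and must come from probability densities. We know of no earlier exact model for group-average on points, and no earlier proof that mixtures cannot supply one.

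Section 2 fixes the framework. Section 3 gives exact models for all the classical methods, and shows that the form of the group-average model is forced when no parameter is shared between clusters. Section 4 determines which of the methods can be obtained from independent points.

## 2. Model-Based Clustering

A data set $X$ consists of $n$ points of $\mathbb R^D$, with repetitions allowed. A *model* gives, for each $m$, symmetric probability densities $p_m(\cdot\mid\theta,\eta)$ on $(\mathbb R^D)^m$. Each cluster has its own parameter $\theta$, while $\eta$ (a common radius, say) is shared. The maximized classification likelihood of a partition $P$ is

$$J(P)=\sup_{\eta,\,(\theta_C)}\ \prod_{C\in P}p_{|C|}(C\mid\theta_C,\eta)\ \in[0,\infty]. \tag{1}$$

For a merge taking $P$ to $P'$, put $\Delta J=J(P')/J(P)$. If there is no shared parameter, then $J(P)=\prod_{C\in P}q(C)$, where $q(C)=\sup_\theta p_{|C|}(C\mid\theta)$.

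A model is a *mixture* if the points of a cluster are independent,

$$p_m(C\mid\theta,\eta)=\prod_{x\in C}p(x\mid\theta,\eta),$$

and each component density is finite and lower semicontinuous. Continuous densities and uniform densities on open sets qualify. It is a *location mixture* if, for each $\eta$, the family of components is closed under translation. The parameters may be infinite-dimensional.

The gaussian model for Ward's method is a location mixture. The models of Kamvar et al. for single-link and squared group-average have dependent points.

## 3. Exact Models for Classical Agglomerative Algorithms

A *linkage* is a symmetric Borel function $d(A,B)\in[0,\infty)$ of the points of two clusters and, possibly, of the binary trees by which they were built. Its *run* on $X$ starts from singletons and always merges a closest pair. The value of $d$ at a merge is the *height* of that merge.

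To break ties, sort the points lexicographically, name each cluster by the position of its first point, and take the lexicographically first pair of names. The heights then do not depend on how the data are numbered.

A model is *exact for $d$ on $X$* if, at every stage of the run, the merges that maximize $J$ are precisely those that minimize $d$. It is *exact* if this holds for every $X$.

Let $\operatorname{gap}(A,B)$ be the distance between the convex hulls of $A$ and $B$. Adapting a term of Lance and Williams (1967), we call $d$ *conservative* if

$$\operatorname{gap}(A,B)\le d(A,B)\le d_{CL}(A,B):=\max_{x\in A,\,y\in B}\|x-y\|.$$

All methods in figure 1 are conservative except Ward's, which satisfies $d\ge\operatorname{gap}^2/2$.

| Method | $d(A,B)$ | Exact model | Exact location mixture |
|---|---|---|---|
| Group-average | $\operatorname{mean}\lVert x-y\rVert$ | yes | no |
| Squared group-average | $(\operatorname{mean}\lVert x-y\rVert^2)^{1/2}$ | yes | no |
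| Weighted average | $\sum\omega_x\omega_y\lVert x-y\rVert$ | yes | no |
| Centroid | $\lVert\operatorname{mean}x-\operatorname{mean}y\rVert$ | yes | no |
| Median | $\lVert\sum\omega_xx-\sum\omega_yy\rVert$ | yes | no |
| Single-link | $\min\lVert x-y\rVert$ | yes (known) | no |
| Complete-link | $\max\lVert x-y\rVert$ | yes | yes |
| Ward's method | increase in error sum of squares | yes (known) | yes (known) |

*Figure 1: The methods and their models. Here $x\in A$, $y\in B$, and $\omega_x=2^{-k}$ if $x$ has depth $k$ in the tree of its cluster.*

We will use a standard locality property (compare Ackerman et al., 2010).

**Lemma 1** *Let $S\subseteq X$. As long as no merge has joined a cluster inside $S$ to one outside, the merges inside $S$ form an initial segment of the run on $S$ alone.*

**Proof:** A merge inside $S$ is preferred to all available pairs, and so to all available pairs inside $S$. Neither $d$ nor the tie rule for these pairs depends on points outside $S$. The claim follows by induction. ∎

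### 3.1. Group-Average Clustering and Other Linkages

For a cluster $C$, let $H(C)$ be the sum of the heights in the run on $C$ alone. This is Roch's objective, evaluated at the tree that the linkage itself builds. Exponentiating a clustering cost is a familiar way to obtain a distribution over trees or partitions of fixed data (Greenberg et al., 2020; Rigon et al., 2023). We need a density on the data, and its normalizing constant must not bias the merges toward particular cluster sizes.

Fix $\lambda,\nu>0$. Put $Z_1=1$ and

$$Z_m=\int e^{-\lambda H(0,y_2,\dots,y_m)}\,dy_2\cdots dy_m,\qquad \kappa_m=\pi(\nu^mZ_m)^{2/D}.$$

In the *dendrogram-length model*, the only parameter of a cluster is a location $\mu\in\mathbb R^D$, and

$$p_m(C\mid\mu)=\nu^m\exp\!\big(-\lambda H(C)-\kappa_m\|\bar x_C-\mu\|^2\big), \tag{2}$$

where $\bar x_C$ is the mean of $C$.

**Theorem 1** *If $d$ is translation invariant and $d\ge c\operatorname{gap}^\gamma$ for some $c,\gamma>0$, then (2) is a symmetric probability density for every $m$. For every data set, every stage of the run, and every two clusters $A,B$ of that stage, merging $A$ and $B$ gives*

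$$\log\Delta J=-\lambda\,d(A,B).$$

*In particular, every method in figure 1 has an exact model.*

**Proof:** The function $H$ is finite, Borel, symmetric and translation invariant. Let $C$ have $m\ge2$ points, not all equal, and project it onto the line through two farthest points. Some two consecutive projections are at least $\operatorname{diam}(C)/(m-1)$ apart. The first merge that unites points from both sides of this interval joins two clusters lying on opposite sides of it. Hence

$$H(C)\ge c\,\big(\operatorname{diam}(C)/(m-1)\big)^\gamma,$$

and $0<Z_m<\infty$.

The change of variables from $(x_1,\dots,x_m)$ to $(\bar x,x_2-x_1,\dots,x_m-x_1)$ has Jacobian 1. So (2) integrates to $\nu^mZ_m(\pi/\kappa_m)^{D/2}=1$. Its maximum over $\mu$ is at $\bar x_C$, which gives

$$J(P)=\nu^n\exp\Big(-\lambda\sum_{C\in P}H(C)\Big). \tag{3}$$

Now let $A,B$ be any two clusters of a stage, whether or not they are closest. By lemma 1, applied to $A\cup B$, to $A$ and to $B$, the run on $A\cup B$ first builds $A$ and $B$ as their own runs do. Its one remaining merge joins them. Therefore

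$$H(A\cup B)=H(A)+H(B)+d(A,B). \tag{4}$$

Substituting in (3) proves the theorem. ∎

For Ward's method, $H$ is the error sum of squares. With $\nu=(\lambda/\pi)^{D/2}$, the density of $m$ independent spherical gaussian points has the form (2) with $\kappa_m=\lambda m$. Only one value of $\kappa_m$ normalizes (2), so we recover the gaussian model itself. For single-link, $H$ is the length $\mathrm{MST}(C)$ of a minimum spanning tree (Gower & Ross, 1969).

If cluster sizes are also generated by the model, the constants $\kappa_m$ can be avoided, and group-average has an explicit generative process. It thins a branching random walk like the one Kamvar et al. use for single-link. Choosing a closest pair of points across each merge gives a spanning tree, so $H\ge\mathrm{MST}$ for group-average. Let $I=\int e^{-\lambda\|y\|}dy$.

1. Start from one point. Give each point a Poisson(1) number of children, displaced from it by independent steps of density $e^{-\lambda\|y\|}/I$. The result $C$ is almost surely finite.
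2. If the family tree is the minimum spanning tree of $C$, accept $C$ with probability $|C|^{-1}e^{-\lambda(H(C)-\mathrm{MST}(C))}$. In all other cases, start again.
3. Translate $C$ so that its mean is a standard gaussian displacement from $\mu$.

To find the density, number the $m$ points at random. An ordered tree with $c_v$ children at each node $v$ has probability $e^{-m}/\prod c_v!$, and a rooted labelled tree has $\prod c_v!$ orderings. So each rooted labelled tree has probability $e^{-m}/m!$. The minimum spanning tree has $m$ possible roots, and hence the accepted relative positions have density proportional to

$$m\cdot\frac{e^{-m}}{m!}\cdot I^{1-m}e^{-\lambda\mathrm{MST}}\cdot\frac1m e^{-\lambda(H-\mathrm{MST})}=\frac{I}{m!}(eI)^{-m}e^{-\lambda H}.$$

The unordered cluster, including its size, therefore has likelihood proportional to $(eI)^{-m}\exp(-\lambda H(C)-\|\bar x_C-\mu\|^2/2)$. By (4), $\log\Delta J$ is a constant minus $\lambda d(A,B)$.

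### 3.2. Uniqueness of the Model

The density (2) refers to the dendrogram of the cluster. Without a shared parameter, this cannot be avoided. Say that $d$ has *no inversions* if heights never decrease along a run. Group-average has none, because $d(A\cup B,C)$ is an average of $d(A,C)$ and $d(B,C)$.

**Theorem 2** *Let $d$ be conservative with no inversions. A model with no shared parameter and with $0<q<\infty$ is exact for $d$ if and only if, for some strictly increasing $\phi$ and all $C$,*

$$\log q(C)=\sum_{x\in C}\log q(\{x\})-\sum_h\phi(h), \tag{5}$$

*where $h$ ranges over the $|C|-1$ heights in the run on $C$.*

**Proof:** If (5) holds, the argument for (4) gives $\log\Delta J=-\phi(d(A,B))$, so the model is exact.

Conversely, suppose the model is exact, and put

$$\delta(A,B)=\log q(A)+\log q(B)-\log q(A\cup B).$$

Let the run on a data set $Y$ end by merging $A$ and $B$ at height $h$. Add points $x,y$ with $\|x-y\|=h$, lexicographically after $Y$ and at gap greater than $h$ from it. All heights of $Y$ are at most $h$, and ties favor $Y$. So the new run reaches the partition $A,B,\{x\},\{y\}$.

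Both $(A,B)$ and $(\{x\},\{y\})$ are closest pairs there, so $\delta(A,B)=\delta(\{x\},\{y\})$. Any two data sets with final height $h$ can be compared with the same $x,y$. Thus $\delta(A,B)$ is a function $\phi(h)$ of the height alone.

A data set of two distant pairs, of lengths $h<h'$, shows that $\phi(h)<\phi(h')$. By lemma 1, every merge in the run on $C$ is the final merge of the run on the cluster it creates. Summing $\delta$ over these merges gives (5). ∎

It follows that no such model for group-average has continuous $q$. The collinear points $0,0,1,2+\epsilon$ have heights tending to $(0,1,5/3)$ as $\epsilon\downarrow0$, and to $(0,1,3/2)$ as $\epsilon\uparrow0$. Continuity of $q$ would make $\phi$ continuous, by the case of two points, and would then force $\phi(5/3)=\phi(3/2)$.

### 3.3. Complete-Link Clustering

Theorem 1 covers complete-link, but here the points can even be independent. The hypersphere model of Kamvar et al. yields only a bound because the diameter of a set does not determine its enclosing radius. We instead constrain the diameter and volume of a component, and leave its shape free.

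Let $V(w)$ be the volume of a ball of radius $w/4$. The shared parameter is a width $w>0$. A component is uniform on an open set of diameter at most $w$ and volume exactly $V(w)$. This is a location mixture. Write $w(P)$ for the largest diameter of a cluster of $P$.

**Theorem 3** *For this mixture, $J(P)=V(w(P))^{-n}$ for every partition $P$, with value $\infty$ when $w(P)=0$. The mixture is exact for complete-link in every dimension.*

**Proof:** For a given $w$, the likelihood is either 0 or $V(w)^{-n}$, and it is 0 if $w<w(P)$. So it suffices to cover any cluster $C$ with $\operatorname{diam}(C)<w$ by an allowed set.

By Jung's theorem (Jung, 1901), $C$ lies in a closed ball of radius $\operatorname{diam}(C)/\sqrt2$. Let $z$ be its center. Since $1/\sqrt2+1/4<1$, the union of $C$ and the open ball $B(z,w/4)$ has diameter less than $w$. Let $S$ be a union of open balls around the points of $C$, so small that $\operatorname{vol}(S)<V(w)$ and $\operatorname{diam}(S\cup B(z,w/4))\le w$. By continuity, $S\cup B(z,r)$ has volume $V(w)$ for some $r\le w/4$. This proves the formula.

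At every stage $P$ of complete-link, all pairs satisfy

$$d_{CL}(A,B)\ge w(P). \tag{6}$$

This known fact (see Dasgupta & Laber, 2024) follows by induction: after a merge, the new $w(P)$ is the previous smallest value of $d_{CL}$, and merging never lowers $d_{CL}$. By (6), merging any $A,B$ gives likelihood $V(d_{CL}(A,B))^{-n}$, which is strictly decreasing in $d_{CL}(A,B)$. ∎

### 3.4. Practical Consequences

By (3) and (4), the log-likelihood of a stage is $n\log\nu$ minus $\lambda$ times the sum of the heights so far. It can be read from the dendrogram without computing any $Z_m$. For a linkage with no inversions, charging a penalty $b$ per cluster selects the cut at height $b/\lambda$. Thus cutting a group-average dendrogram at a fixed height is penalized maximum likelihood among its stages.

## 4. Which Methods Come from Mixtures?

Ward's method and complete-link have exact location mixtures. We now show that the other methods do not, even if exactness is required only for almost every (a.e.) data set in the sense of Lebesgue measure. The failure therefore cannot be attributed to ties or repeated points.

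### 4.1. Comparing Likelihoods

Fix a location mixture. For a list $Q$ of clusters with at most $n$ points in all, let $J_n(Q)$ be the value of (1) after padding $Q$ with singletons to $n$ points. Write $[u]$ for the cluster $\{0,u\}$. The following facts come directly from (1).

- **(F1)** Translating one cluster does not change $J$. In particular, $J_n$ is well defined.
- **(F2)** Splitting a cluster does not lower $J$, since the parts may keep the same component.
- **(F3)** $J_{n+n'}(Q,Q')\le J_n(Q)\,J_{n'}(Q')$ when both factors are finite, since the right side allows two values of $\eta$.
- **(F4)** Parameters that give likelihood above $\tau$ at one configuration do so on a neighborhood of it. In particular, $J_n$ is Borel.
- **(F5)** Replacing $k$ singletons by one cluster of $k$ coincident points does not lower $J$. One uses a translate of the best of their $k$ components.

Every set $E$ of positive measure contains a *support point*, all of whose neighborhoods meet $E$ in positive measure. We also use that the preimage of a null set under a surjective linear map is null.

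For a data set $Y$ with at least two points, let $A_Y,B_Y$ be the last two clusters in its run, and let $M(Y)$ be the largest height in that run.

**Lemma 2** *Let $d$ be conservative, and let a location mixture be exact for $d$ on a.e. data set of $n$ points. Fix the sizes of $Y$ and of the clusters in a possibly empty list $Q$, with total at most $n-2$. For a.e. $(Y,Q,u)$ such that $M(Y)<\|u\|$ and every cluster of $Q$ has diameter less than $M(Y)$,*

$$J_n(Q,Y)>J_n(Q,A_Y,B_Y,[u]).$$

**Proof:** Form a data set of $n$ points from the following groups: $Y$, a translate of each cluster of $Q$, a translate of $[u]$, and single points. Place the groups at gaps greater than $\|u\|$ from one another.

By lemma 1, an unfinished $Y$ always offers a merge of height at most $M(Y)$. So no merge between groups or inside $[u]$ occurs before $Y$ is finished. An unfinished cluster of $Q$ always offers a merge of height less than $M(Y)$. So all of $Q$ is assembled before the highest merge of $Y$.

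The run thus reaches the partition consisting of the translated $Q$, the clusters $A_Y,B_Y$, and singletons. There $(A_Y,B_Y)$ is the only closest pair. If the mixture is exact on this data set, (F1) gives the inequality.

For each $(Y,Q,u)$, the permitted placements form a nonempty open set. The data set is a surjective linear function of $(Y,Q,u)$ and the placements. Fubini's theorem completes the proof. ∎

Taking $Y$ to have two points gives

$$J_n(Q,[u])>J_n(Q,[v])\quad\text{for a.e. }(Q,u,v)\text{ with }\max_{C\in Q}\operatorname{diam}C<\|u\|<\|v\|, \tag{7}$$

provided that $Q$ has at most $n-4$ points.

### 4.2. Group-Average and Single-Link

For the familiar methods, six points already suffice.

**Theorem 4** *Let $d$ be any method in figure 1 other than complete-link and Ward's. For every $D\ge1$ and $n\ge6$, every location mixture fails to be exact for $d$ on a positive-measure set of $n$-point data sets.*

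**Proof:** Suppose not, and put $\Psi(a,u)=J_n([a],[u])$. By (7) and Fubini's theorem, we can fix $u^*,u'$ with $1.7<\|u^*\|<\|u'\|<1.9$ such that

$$\Psi(a,u^*)>\Psi(a,u')>\Psi(a,v)$$

for a.e. $(a,v)$ with $1<\|a\|<1.01$ and $\|v\|>1.9$. Hence there are a rational $\tau$ and a positive-measure set $E$ of such $a$ with

$$\Psi(a,u^*)>\tau>\Psi(a,v)\quad\text{for all }a\in E\text{ and a.e. }v\text{ with }\|v\|>1.9. \tag{8}$$

Let $a^*$ be a support point of $E$, and let $\epsilon>0$ be small. Consider those $Y=(y_1,y_2,y_3,y_4)$ for which $y_3-y_2\in E$ and the vectors

$$y_1,\qquad y_2-y_1,\qquad y_3-y_2,\qquad y_4-y_3$$

lie within $\epsilon/4$ of $0$, $(1-\epsilon)a^*$, $a^*$ and $0$ respectively. They form a set of positive measure, close to $(0,a^*,2a^*,2a^*)$.

The run on $Y$ first merges $y_3,y_4$. It next merges $y_1,y_2$, since $\|y_2-y_1\|<\operatorname{gap}(\{y_2\},\{y_3,y_4\})$. As $\epsilon\to0$, the last height tends to $\|a^*\|$ for single-link, to $\sqrt{5/2}\,\|a^*\|$ for squared group-average, and to $\frac32\|a^*\|$ for the other four methods. So $M(Y)<1.7$.

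By (8), (F5) and (F4), we have $J_n(A_Y,B_Y,[u])>\tau$ when $\epsilon$ is small and $u$ is near $u^*$. Lemma 2 then gives $J_n(Y)>\tau$ for a.e. such $Y$. But splitting $Y$ into $\{y_2,y_3\}$ and $\{y_1,y_4\}$ gives, by (8),

$$J_n(Y)\le\Psi(y_3-y_2,\;y_4-y_1)<\tau$$

for a.e. such $Y$. This is a contradiction. ∎

### 4.3. A Characterization of Complete-Link

No other conservative way of combining distances avoids this obstruction. A conservative linkage merges two heavy, tight clumps as readily as two single points. A mixture that does the same must prefer any number of short pairs to one longer pair, and so must rank merges by diameter.

**Theorem 5** *Let $d$ be conservative. The following are equivalent.*

1. *Some location mixture is exact for $d$ on a.e. data set of every size.*
2. *For a.e. data set of every size, $d(A,B)=d_{CL}(A,B)$ for all pairs of clusters at all stages of the run.*

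**Proof:** Theorem 3 shows that statement 2 implies statement 1. Assume statement 1. Write $Q_Y=(A_Y,B_Y)$, and let $w_Y$ be the larger of the diameters of $A_Y$ and $B_Y$. Call $Y$ *bad* if

$$w_Y\le M(Y)<\operatorname{diam}Y.$$

We first show that the bad data sets are null. Suppose that those with $m$ points have positive measure. Necessarily $m\ge3$.

*Step 1: fixing constants.* By countable additivity, there are a positive-measure set $E$ of bad data sets, indices $j,k$ and rationals $0<s<t$ with two properties. The index sets of $A_Y$ and $B_Y$ are constant on $E$, and

$$M(Y)<s<t<\|y_j-y_k\|\qquad(Y\in E).$$

Put $r=(s+t)/2$ and $N=m+4$. By (7) and Fubini's theorem, we can fix $u^*,u'$ with $s<\|u^*\|<\|u'\|<r$ such that, for $n=N$ and $n=2N$,

$$J_n(Q_Y,[u^*])>J_n(Q_Y,[u'])>J_n(Q_Y,[v])$$

for a.e. $Y\in E$ and a.e. $v$ with $\|v\|>r$. The middle term is then finite. After shrinking $E$, still with positive measure, there are rationals $\alpha>\beta>0$ and $L$ such that every $Y\in E$ satisfies $J_N(Q_Y,[u^*])>\alpha$ and

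$$J_N(Q_Y,[v])<\beta,\quad J_{2N}(Q_Y,[v])<L\qquad\text{for a.e. }v\text{ with }\|v\|>r. \tag{9}$$

Apply (F4) at a support point of $E$, and shrink $E$ again. We obtain one value $\eta^*$ of the shared parameter and an open ball $U\subset\{\|u\|>s\}$ around $u^*$ with the following property. For all $Y\in E$ and $u\in U$, the list consisting of $Q_Y$, $[u]$ and two singletons attains likelihood above $\alpha$ under $\eta^*$.

*Step 2: a lower bound with one long pair.* Fix $K\ge1$ and put $n=(K+1)N$. Consider tuples $(Y_0,\dots,Y_K)\in E^{K+1}$ with $w_{Y_0}>w_{Y_i}$ for all $i\ge1$. Since $m\ge3$, each $w_{Y_i}$ is a distance between two points of $Y_i$, so ties among these values are null. By symmetry, the tuples considered have positive measure.

Let $R=(Q_{Y_1},\dots,Q_{Y_K})$, and let $z$ be the vector $y_j-y_k$ of $Y_0$. For a.e. such tuple and a.e. $u\in U$,

$$\alpha^{K+1}<J_n(R,Q_{Y_0},[u])<J_n(R,Y_0)\le J_n(R,[z]). \tag{10}$$

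For the first inequality, use $\eta^*$ on the $K+1$ padded lists $(Q_{Y_i},[u])$, and split $K$ of the copies of $[u]$. The second is lemma 2, which applies because $w_{Y_i}<w_{Y_0}\le M(Y_0)<\|u\|$. The third is (F2) together with (F1).

The map from tuples to $(R,z)$ is linear and surjective. So we can fix a tuple that satisfies (10), and for which lemma 2 holds at $(W,R,z)$ for a.e. $2K$-point data set $W$ meeting its hypotheses.

*Step 3: replacing it by many shorter pairs.* Fix $v^*$ with $r<\|v^*\|<t$. Let $W$ consist of points $a_1,\dots,a_K$ near $0$ and $b_1,\dots,b_K$ near $v^*$. If they are near enough, then $A_W$ and $B_W$ are these two clumps, $s<M(W)<t$, and each $v_i=b_i-a_i$ has norm above $r$. Also, (10), (F5) and (F4) give

$$J_n(R,A_W,B_W,[z])>\alpha^{K+1}.$$

The clusters of $R$ have diameter below $s$, and $\|z\|>t$. Lemma 2 therefore gives $J_n(R,W)>\alpha^{K+1}$ for a.e. such $W$. On the other hand, split $W$ into the pairs $\{a_i,b_i\}$. By (F3) and (9), for a.e. such $W$,

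$$J_n(R,W)\le J_{2N}(Q_{Y_1},[v_1])\prod_{i=2}^KJ_N(Q_{Y_i},[v_i])\le L\beta^{K-1}.$$

Thus $\alpha^{K+1}<L\beta^{K-1}$ for every $K$, which contradicts $\alpha>\beta$. So the bad data sets are null.

*Step 4: recovering complete-link.* Almost every $X$ has distinct, nonzero pairwise distances and no bad subset. For such an $X$, suppose that $d=d_{CL}$ on all pairs at all earlier stages. Then the run so far is a run of complete-link.

By (6), each height so far is the diameter of the cluster created. Also, any two current clusters $A,B$, with $Y=A\cup B$, satisfy

$$\operatorname{diam}Y=d_{CL}(A,B)>\max(\operatorname{diam}A,\operatorname{diam}B),$$

where strictness comes from the distinct distances. By lemma 1, the right side is $w_Y$, and $M(Y)=\max(w_Y,d(A,B))$. Since $Y$ is not bad, $M(Y)\ge\operatorname{diam}Y$. Hence $d(A,B)\ge d_{CL}(A,B)$, and equality holds because $d$ is conservative. Statement 2 follows by induction. ∎

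### 4.4. Mixtures Without a Shared Parameter

The shared width in theorem 3 is necessary. If no parameter is shared, no conservative linkage comes from a mixture, whether or not the components are closed under translation.

**Theorem 6** *Let $d$ be conservative. No mixture without a shared parameter, and with $0<q(\{x\})<\infty$ for all $x$, is exact for $d$ on a.e. data set of every size.*

**Proof:** Suppose one is, and put

$$\rho(x,y)=\frac{q(\{x,y\})}{q(\{x\})\,q(\{y\})}\in[0,1].$$

In a.e. data set of two distant pairs, the shorter pair has strictly larger $\rho$. By Fubini's theorem, a.e. pair can be compared in this way with both a shorter and a longer one. So $0<\rho<1$ a.e.

Hence there are positive rationals $\alpha,\beta,\tau$ with $\tau<\alpha\beta$, and a positive-measure set $E$ of pairs with $1<\|x-y\|<2$, on which

$$q(\{x\})>\alpha,\qquad q(\{y\})>\beta,\qquad q(\{x,y\})<\tau.$$

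Restrict $E$ to a small neighborhood of a support point. By lower semicontinuity, there are then fixed components $f,g$ with $f(x)>\alpha$ and $g(y)>\beta$ on $E$. Also fix $\epsilon>0$ and a positive-measure set of pairs, far from $E$ and of length above 3, on which $\rho>\epsilon$.

Take $K$ pairs $(x_i,y_i)$ from $E$ and one of the far pairs. The run builds the clusters $\{x_i\}$ and $\{y_i\}$, which are then the only closest pair. Merging them has $\Delta J\le(\tau/\alpha\beta)^K$, while merging the far pair has $\Delta J>\epsilon$. For large $K$, exactness fails on a set of positive measure. ∎

## 5. Conclusion

Every classical agglomerative method, including non-squared group-average, makes exactly the merges of a greedy maximum-likelihood procedure. The methods differ in whether their models need dependence within clusters. Of those in figure 1, only Ward's method and complete-link come from location mixtures, and complete-link is essentially the only conservative linkage that does.

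These equivalences concern the greedy choices along a run, and do not assert that the resulting partitions maximize the likelihood globally. The impossibility theorems leave one class of mixtures open: those that have a shared parameter and are not closed under translation.
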